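\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{titlesec}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\titleformat{\section}{\large\normalfont\scshape}{\thesection}{1em}{}
\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Riemannian Manifolds on Which Globally Lipschitz Exponential Stabilization Requires Time-Varying Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
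\maketitle

\begin{abstract}
Wu's converse Lyapunov theorem applies to time-varying systems on a complete Riemannian manifold that are globally Lipschitz (have bounded covariant derivative) and uniformly globally exponentially stable. We ask whether a manifold that carries such a system also carries a time-invariant one. The answer is negative in every dimension $n\geq7$, even for the graph of a function on $\R^n$ with arbitrarily small first and second derivatives. The obstruction is a Whitehead torsion. If the Lipschitz bound is dropped, or exponential stability is weakened to asymptotic stability, the answer is positive on every complete manifold.
\end{abstract}

\section{Introduction}

Converse Lyapunov theorems are usually stated for time-varying systems, and the functions they produce depend on time. On Riemannian manifolds, F. Taringoo et al. \cite{taringoo} proved local theorems of this kind, and D. Wu \cite{wu} gave a global, coordinate-free construction. Wu's theorem on exponential stability has two hypotheses. The vector field is globally Lipschitz with respect to parallel transport, and its equilibrium is uniformly globally exponentially stable with respect to the Riemannian distance. We call such a system \emph{admissible}. Both hypotheses involve the metric, so the existence of an admissible system is a geometric property of the manifold.

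In this paper we ask whether time plays any role in that property:
\begin{quote}
\emph{If a complete Riemannian manifold carries an admissible system, does it carry a time-invariant one?}
\end{quote}
In the language of control, the question is whether time-varying feedback can do more than time-invariant feedback for the fully actuated system $\dot x=u$, $u\in T_x\X$, when the closed loop has to be admissible.

Earlier work would suggest that it cannot. The known advantages of time-varying feedback, found by E. Sontag and H. Sussmann \cite{ss} and J.-M. Coron \cite{coron}, arise when the available velocities are restricted. The obstructions of R. Brockett \cite{brockett} and M. Kvalheim \cite{kvalheim1} to stabilizing a point vanish for $\dot x=u$. The global obstructions of F. W. Wilson \cite{wilson} and of S. Bhat and D. Bernstein \cite{bb} vanish on manifolds diffeomorphic to $\R^n$. The $h$-cobordism theorem is applied to level sets of Lyapunov functions in \cite{gsw,kvalheim2}, but these level sets are homotopy spheres, so no torsion appears.

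We show that the answer to the question is nevertheless negative in every dimension $n\geq7$ (Theorem \ref{thm:main}). The example is the graph of a function on $\R^n$ with arbitrarily small first and second derivatives. It belongs to a family of graphs, each built from a closed submanifold $Y$ of positive codimension in $S^{n-1}$ and a map from $Y$ to the circle. If such a graph carries a time-invariant admissible system, then some finite cyclic cover of $Y$ fibers over the circle. The converse holds when $Y\subset S^{n-3}$, and in that case we also obtain an exact criterion for time-varying systems (Theorem \ref{thm:crit}). Without the Lipschitz bound, or with asymptotic in place of exponential stability, time can always be eliminated (Theorem \ref{thm:pos}). We do not settle the question for $2\leq n\leq6$.

The topological ingredients are classical. The relation between cross-sections and the drift of orbits goes back to S. Schwartzman \cite{schwartzman}, see also \cite{fried}. The torsion obstruction to fibering over the circle is due to F. T. Farrell \cite{farrell} and L. Siebenmann \cite{siebenmann}, and the invertibility of $h$-cobordisms to J. Stallings \cite{stallings}. Our contribution is to convert them into a statement about an equilibrium in $\R^n$. This rests on two devices. A thin curved wall forces every Lipschitz field to be asymptotically tangent to a prescribed submanifold. The finite-horizon integral used in \cite{wu}, applied to the logarithm of the radius, then links stability with fibering.

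Section \ref{sec:pre} fixes the definitions and quotes the topological results we need. Section \ref{sec:main} proves the criterion and the main theorem. Section \ref{sec:disc} discusses the hypotheses and gives an application to Lyapunov functions.

\begin{notation}
$\X$: a connected complete Riemannian manifold; $d$: its distance; $\nabla$: its Levi-Civita connection; $D$: the Euclidean derivative; $\phi(t;t_0,x)$: the flow of $f(t,x)$; $\mathcal{L}_fV=\partial_tV+\mathrm{d}V(f)$: the timed Lie derivative; $\rho(x)=\log|x|$ and $T(x)=ex$ on $\R^n\setminus\{0\}$, so that $\rho\circ T=\rho+1$; $C$: a constant that may change from line to line. Smooth means $\mathcal{C}^\infty$.
\end{notation}

\section{Preliminaries\label{sec:pre}}

\subsection{Stability notions}

Let $\dot x=f(t,x)$, $t\geq0$, be a $\mathcal{C}^1$ system on $\X$. An equilibrium $x_*$ is uniformly globally asymptotically stable (UGAS) if
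\[
d(\phi(t;t_0,x),x_*)\leq\beta(d(x,x_*),t-t_0),\qquad\forall t\geq t_0\geq0,\ \forall x\in\X,
\]
for a class $\mathcal{KL}$ function $\beta$. It is uniformly globally exponentially stable (UGES) if one can take $\beta(r,t)=Ke^{-\lambda t}r$ with $K,\lambda>0$.

\begin{definition}
The system is \emph{globally Lipschitz} if there is a constant $L$ such that $|\nabla_vf(t,\cdot)|\leq L|v|$ for all $t$ and all $v\in T\X$. It is \emph{admissible} if it is globally Lipschitz and has a UGES equilibrium.
\end{definition}

\begin{remark}
Definition 4 of \cite{wu} requires $|P_p^qf(p)-f(q)|\leq Ld(p,q)$. We take $P_p^q$ to be parallel transport along minimizing geodesics, which is how that symbol is introduced there. For $\mathcal{C}^1$ fields the condition is then equivalent to the bound on $\nabla f$.
\end{remark}

An admissible system satisfies
\begin{equation}
|f(t,x)|\leq Ld(x,x_*),\qquad|\phi(t;s,\cdot)_*v|\leq e^{L(t-s)}|v|\quad(t\geq s).\label{eq:basic}
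\end{equation}
The first estimate follows from $f(t,x_*)=0$. The second is Gronwall's inequality for the variational equation, as in the proof of \cite[Theorem 4]{wu}.

For a smooth function $h:\R^n\to\R$, the \emph{graph of $h$} is $\R^n$ with the complete metric $|\mathrm{d}x|^2+\mathrm{d}h^2$. Its connection is
\begin{equation}
\nabla_vf=Df\,v+\frac{D^2h(v,f)}{1+|Dh|^2}\,Dh.\label{eq:conn}
\end{equation}
On a graph, $|\cdot|$ denotes the Euclidean norm. If $|Dh|\leq1$, then $|x-y|\leq d(x,y)\leq2|x-y|$, and the Riemannian and Euclidean norms of vectors are comparable in the same way.

\subsection{$h$-cobordisms}

A compact smooth manifold $W$ with $\partial W=F\sqcup F'$ is an \emph{$h$-cobordism} $(W;F,F')$ if the inclusions of $F$ and $F'$ are homotopy equivalences.

\begin{theorem}[Stallings \cite{stallings}; see also {\cite[Section 3]{hj}}]\label{thm:stallings}
A smooth $h$-cobordism $(W;F,F')$ with $\dim W\geq5$ is invertible: there is a smooth cobordism $(W';F',F)$ such that $W\cup_{F'}W'\cong F\times[0,1]$ and $W'\cup_FW\cong F'\times[0,1]$, by diffeomorphisms that are the identity on the initial boundary.
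\end{theorem}

An inclusion $A\subset A'$ of finite complexes that is a homotopy equivalence has a Whitehead torsion $\tau(A',A)\in\mathrm{Wh}(\pi_1A')$. The torsion is additive under composition of inclusions, satisfies excision, and vanishes for a collar \cite{milnor}.

\begin{theorem}[Duality, {\cite[Section 10]{milnor}}]\label{thm:duality}
An orientable $h$-cobordism satisfies $\tau(W,F')=(-1)^{\dim W-1}\,\overline{\tau(W,F)}$, where the bar is the involution induced by inversion in $\pi_1W$.
\end{theorem}

We only need the group $\pi=\langle z\mid z^5\rangle$. Substituting $z=e^{2\pi i/5}$ in a matrix and taking $\log|\det|$ defines a homomorphism $\mathrm{Wh}(\pi)\to\R$ that is invariant under the involution. We write $\nu(A',A)$ for the image of $\tau(A',A)$. The element
\begin{equation}
a=z+z^{-1}-1\in\Z[\pi]\label{eq:unit}
\end{equation}
is a unit, with inverse $z^2+z^{-2}-1$. Its image is $\log|2\cos(2\pi/5)-1|\neq0$.

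\section{An obstruction to time-invariant systems\label{sec:main}}

\subsection{A family of graphs}

Let $Y\subset S^{n-1}$ be a closed smooth submanifold of dimension $m$, with $1\leq m\leq n-2$, and let $\omega:Y\to\R/\Z$ be smooth. Set
\[
\Sigma=\{e^s\theta:\ \theta\in Y,\ s\in\R,\ s\equiv\omega(\theta)\bmod1\}.
\]
This is a properly embedded, $T$-invariant submanifold of $\R^n\setminus\{0\}$. It is the infinite cyclic cover of $Y$ determined by $\omega$, with deck transformation $T$, and $\rho$ is a lift of $\omega$.

Let $q(x)=\dist(x,\Sigma)^2$ be the squared Euclidean distance to $\Sigma$. Since $\Sigma/T$ is compact, $q$ is smooth on $N=\{x\neq0:q(x)\leq c_0^2|x|^2\}$ for some $c_0\in(0,1/2)$. From $q(ex)=e^2q(x)$ we get $|D^iq|\leq C_i|x|^{2-i}$ on $N$.

Fix $\alpha\in[0,1)$ and put $\ell(x)=|x|^\alpha$. Choose $R_0\geq1$ such that $\ell\leq c_0|x|/4$ for $|x|\geq R_0$, and a smooth function $\kappa$ that is $0$ on $[0,R_0]$ and $1$ on $[R_0+1,\infty)$. Let $\chi\not\equiv0$ be smooth and supported in $[1/2,1]$. For $\eta>0$ define
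\begin{equation}
h(x)=\eta\,\kappa(|x|)\,\ell(x)\,\chi\!\left(\frac{q(x)}{\ell(x)^2}\right).\label{eq:h}
\end{equation}
The function $h$ is smooth and vanishes near $\Sigma$. Its graph is flat except for a wall that surrounds $\Sigma$ at distance about $\ell$. On the support of $h$ we have $q\leq\ell^2$, $|Dq|\leq2\ell$, $|D^2q|\leq C$ and $|D^i\ell|\leq C_i\ell^{1-i}$. Hence $|Dh|\leq C\eta$ and $|D^2h|\leq C\eta/\ell$. Given $\varepsilon\in(0,1]$, we fix $\eta$ so small that
\begin{equation}
|Dh|\leq\varepsilon,\qquad|D^2h|\leq\varepsilon(1+|x|)^{-\alpha},\label{eq:hbounds}
\end{equation}
and denote the graph of $h$ by $\X_\Sigma$.

We shall compare admissible systems on $\X_\Sigma$ with two properties of $\Sigma$. A vector field $v$ is $T^k$-invariant if $v(e^kx)=e^kv(x)$.

\begin{definition}
Let $k\geq1$, and let $\Sigma'\subset\R^n\setminus\{0\}$ be a properly embedded $T^k$-invariant submanifold.
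\begin{enumerate}
\item $\Sigma'$ is \emph{$k$-drifting} if it carries a smooth $T^k$-invariant field $v(t,x)$, of period $1$ in $t$, whose flow $\psi$ satisfies, for some $c,C>0$,
\begin{equation}
\rho(\psi(t;t_0,x))\leq\rho(x)-c(t-t_0)+C,\qquad\forall t\geq t_0,\ \forall x\in\Sigma'.\label{eq:drift}
\end{equation}
\item $\Sigma'$ is \emph{$k$-fibered} if there is a smooth $U:\Sigma'\to\R$ without critical points such that $U\circ T^k=U+k$.
\end{enumerate}
\end{definition}

Thus $\Sigma$ is $k$-fibered when the $k$-fold cyclic cover $\Sigma/T^k$ of $Y$ fibers over the circle in the homotopy class of $\rho\bmod k$. In that case $U-\rho$ is bounded, so the time-invariant field $-\grad U/|\grad U|^2$, computed in the $T$-invariant metric $|\mathrm{d}x|^2/|x|^2$, satisfies (\ref{eq:drift}).

\begin{lemma}\label{lem:isotopy}
Let $\psi_t$, $t\in[0,1]$, be a smooth isotopy of $\Sigma$ that starts at the identity and commutes with $T^k$. If $\psi_1(\{\rho\leq j\})\subset\{\rho\leq j-k\}$ for some $j$, then $\Sigma$ is $k$-drifting.
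\end{lemma}

\begin{proof}
Make the isotopy stationary near $t=0,1$ and repeat its velocity field periodically. By equivariance, the assumed inclusion holds with $j$ replaced by any element of $j+k\Z$. Hence $\rho(\psi_1^i(x))\leq\rho(x)+k-ik$ for all integers $i\geq0$. Since $\Sigma/T^k$ is compact, $\rho$ changes by a bounded amount in unit time, and (\ref{eq:drift}) follows.
\end{proof}

\subsection{Construction of admissible systems}

\begin{lemma}\label{lem:lip}
Let $f(t,x)$ be a smooth time-periodic field on $\R^n$. Suppose that, for $|x|\geq1$, it is $T^k$-invariant and tangent to $\Sigma$. Then $f$ is globally Lipschitz on $\X_\Sigma$.
\end{lemma}

\begin{proof}
By invariance, $Df$ is bounded. In view of (\ref{eq:conn}), it suffices to bound $D^2h\,f$ for large $|x|$ in the region $q\leq\ell^2$. Write $f[h]=Dh\cdot f$. Since
\[
D(f[h])=D^2h\,f+(Df)^{\top}Dh,
\]
it is enough to bound $D(f[h])$.

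Put $p=f[q]$. On $\Sigma$ we have $Dq=0$, and $D^2q\,f=0$ because $f$ is tangent. So $p$ and $Dp$ vanish on $\Sigma$. Also $p(t,e^kx)=e^{2k}p(t,x)$, so $D^2p$ is bounded on $N\cap\{|x|\geq1\}$. Taylor's formula along a shortest segment to $\Sigma$ gives $|p|\leq C\ell^2$ and $|Dp|\leq C\ell$ in our region.

Let $y=q/\ell^2$ and $\mu=f[\ell]/\ell=\alpha\langle f,x\rangle/|x|^2$. For large $|x|$,
\[
f[h]=\eta\ell\left(\mu\chi(y)+\chi'(y)\Big(\frac{p}{\ell^2}-2\mu y\Big)\right).
\]
Each of $\mu$, $y$ and $p/\ell^2$ is bounded and has gradient at most $C/\ell$. As $D\ell$ is bounded, so is $D(f[h])$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $\Sigma'$ be $k$-drifting, with field $v$, and suppose that $x\mapsto x/|x|$ induces an embedding of $\Sigma'/T^k$ in $S^{n-1}$. Then there is a smooth field $f(t,x)$ on $\R^n$, of period $1$, which for $|x|\geq1$ is $T^k$-invariant and tangent to $\Sigma'$, and for which $0$ is UGES in the Euclidean metric. If $v$ is time-invariant, so is $f$.
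\end{lemma}

\begin{proof}
On $\Sigma'$ consider
\[
V(t,x)=\frac1\delta\int_t^{t+\delta}\rho(\psi(s;t,x))\,\mathrm{d}s.
\]
For $\delta$ large, (\ref{eq:drift}) gives
\[
\mathcal{L}_vV(t,x)=\frac{\rho(\psi(t+\delta;t,x))-\rho(x)}{\delta}\leq-\frac c2 .
\]
The difference $V-\rho$ descends to a smooth function on $(\R/\Z)\times(\Sigma'/T^k)$. By the embedding assumption, it extends to a smooth function $w$ on $(\R/\Z)\times S^{n-1}$. We extend $V$ to all $x\neq0$ by
\[
V(t,x)=\log|x|+w(t,x/|x|).
\]

Extend $v$ to a smooth, $1$-periodic, $T^k$-invariant field $f_1$ on $\R^n\setminus\{0\}$. By compactness of the quotient, $\mathcal{L}_{f_1}V\leq-c/4$ for all $t$ on a $T^k$-invariant neighborhood $O$ of $\Sigma'$. The field $f_2=-\Lambda x$ satisfies $\mathcal{L}_{f_2}V=\partial_tw-\Lambda\leq-c/4$ everywhere, once $\Lambda$ is large.

Take a smooth $T^k$-invariant cutoff that is supported in $O$ and equals $1$ on $\Sigma'$. Multiply it by a radial cutoff that vanishes near $0$ and equals $1$ for $|x|\geq1$, and call the product $\gamma$. Then $f=\gamma f_1+(1-\gamma)f_2$ is smooth on $\R^n$ and has the required invariance and tangency. Since $\mathcal{L}_fV$ is affine in $f$, we have $\mathcal{L}_fV\leq-c/4$ for $x\neq0$. Therefore
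\[
|\phi(t;t_0,x)|\leq e^{2\max|w|}\,e^{-c(t-t_0)/4}\,|x|.
\]
If $v$ is time-invariant, all choices can be made independent of $t$.
\end{proof}

\subsection{Constraints on admissible systems}

Along $\Sigma$, we split a field $f$ into its tangential part $f^{\parallel}$ and its normal part $f^{\perp}$.

\begin{lemma}\label{lem:normal}
If $f$ is admissible on $\X_\Sigma$, then $\sup_t|f^{\perp}(t,x)|=o(|x|)$ as $|x|\to\infty$ in $\Sigma$.
\end{lemma}

\begin{proof}
Suppose that $|f^{\perp}(t_j,x_j)|\geq cr_j$ with $c>0$, $x_j\in\Sigma$ and $r_j=|x_j|\to\infty$. We may assume that $T_{x_j}\Sigma$ converges to an $m$-plane $E$. Put $\ell_j=\ell(x_j)$ and
\[
h_j(\xi)=\frac{h(x_j+\ell_j\xi)}{\ell_j},\qquad f_j(\xi)=\frac{f(t_j,x_j+\ell_j\xi)}{r_j}.
\]
Since $\alpha<1$, we have $\ell_j/r_j\to0$. The matrix $\frac12D^2q(x_j)$ is the projection on the normal space at $x_j$, and $|D^3q|\leq C/|x|$ on $N$. Hence
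\[
q(x_j+\ell_j\xi)/\ell_j^2\to|\xi^\perp|^2,\qquad\ell(x_j+\ell_j\xi)/\ell_j\to1,\qquad h_j\to h_\infty=\eta\chi(|\xi^\perp|^2)
\]
in $\mathcal{C}^2$ on compact sets, where $\xi^\perp$ is the component of $\xi$ in $E^\perp$.

Let $\Gamma_j$ be the Christoffel symbols of the graph of $h_j$. They converge locally uniformly to those of the graph of $h_\infty$. By (\ref{eq:conn}) and the Lipschitz bound,
\[
|Df_j\,v+\Gamma_j(v,f_j)|\leq C\,\frac{\ell_j}{r_j}\,|v|.
\]
By (\ref{eq:basic}), $f_j(0)$ is bounded. Gronwall's inequality along segments bounds $f_j$, and then $Df_j$, on compact sets. A subsequence of $f_j$ converges locally uniformly, and by the last inequality so do the derivatives. The limit is a parallel field on the graph of $h_\infty$ whose $E^\perp$-component at $0$ is nonzero.

That graph is the Riemannian product of $E$ with the graph $P$ of $\eta\chi(|\cdot|^2)$ over $E^\perp$. So $P$ has a nonzero parallel field. The orthogonal group of $E^\perp$ acts on $P$ by isometries fixing $0$. Thus $P$ has a parallel frame and is flat. But $\dim P=n-m\geq2$, and with $\zeta(s)=\eta\chi(s^2)$ the curvature of the radial planes at radius $s$ is
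\[
\frac{\zeta'(s)\zeta''(s)}{s\,(1+\zeta'(s)^2)^2}.
\]
This does not vanish identically, since $(\zeta')^2$ is not constant. We have reached a contradiction.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $f$ be admissible on $\X_\Sigma$, and let $\psi$ be the flow of $v=f^{\parallel}$ on $\Sigma$. On $\Sigma\cap\{\rho\geq0\}$ we have $|v|\leq C|x|$ and $|Dv|\leq C$, with derivatives taken along $\Sigma$. Moreover, there are $\delta,\rho_0>0$ such that, whenever $\rho(x)\geq\rho_0$, the solution $\psi(t;0,x)$ exists and stays in $\{\rho\geq0\}$ for $0\leq t\leq\delta$, and
\begin{equation}
\rho(\psi(\delta;0,x))\leq\rho(x)-2.\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
The bound on $v$ follows from (\ref{eq:basic}). The metric is Euclidean near $\Sigma$, so $Df=\nabla f$ is bounded on $\Sigma$. The projection onto $T_x\Sigma$ has derivative at most $C/|x|$, by $T$-invariance. This gives the bound on $Dv$.

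Choose $\delta$ with $2Ke^{-\lambda\delta}<e^{-2}$. For large $|x|$, the solution $y(s)=\psi(s;0,x)$ exists on $[0,\delta]$ and satisfies $e^{-C\delta}|x|\leq|y(s)|\leq e^{C\delta}|x|$. The curve $s\mapsto\phi(\delta;s,y(s))$ joins $\phi(\delta;0,x)$ to $y(\delta)$, with velocity $-\phi(\delta;s,\cdot)_*f^\perp(s,y(s))$. By (\ref{eq:basic}) and Lemma \ref{lem:normal}, its length is $o(|x|)$. Therefore
\[
|y(\delta)|\leq|x_*|+Ke^{-\lambda\delta}d(x,x_*)+o(|x|)\leq\big(2Ke^{-\lambda\delta}+o(1)\big)|x|,
\]
which gives (\ref{eq:step}) for large $|x|$.
\end{proof}

\begin{theorem}\label{thm:crit}
Let $Y\subset S^{n-1}$ be a closed submanifold with $1\leq\dim Y\leq n-2$, let $\omega:Y\to\R/\Z$ be smooth, and let $\Sigma$ and $\X_\Sigma$ be as above.
\begin{enumerate}
\item If $\Sigma$ is $1$-drifting, then $\X_\Sigma$ carries a smooth admissible system of period $1$ with equilibrium $0$. If $\Sigma$ is $1$-fibered, it carries a time-invariant one.
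\item If $\X_\Sigma$ carries a time-invariant admissible system, then $\Sigma$ is $k$-fibered for some $k$.
\item If $\X_\Sigma$ carries an admissible system, then $\Sigma$ is $k$-drifting for some $k$.
\item If $Y\subset S^{n-3}=S^{n-1}\cap(\R^{n-2}\times\{0\})$, then the converses of Items 2 and 3 hold.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Item 1:} Radial projection identifies $\Sigma/T$ with $Y$, so Lemma \ref{lem:extend} applies with $\Sigma'=\Sigma$ and $k=1$. The resulting field is globally Lipschitz by Lemma \ref{lem:lip}. The origin is UGES because $d$ is comparable to the Euclidean distance.

\textbf{Item 2:} Use Lemma \ref{lem:shadow}, where now $v$ is time-invariant with flow $\psi_t$. On $\Sigma\cap\{\rho>\rho_0\}$ define the $\mathcal{C}^1$ function
\[
V(x)=\frac1\delta\int_0^\delta\rho(\psi_t(x))\,\mathrm{d}t.
\]
The bounds on $v$ and $Dv$, Gronwall's inequality and (\ref{eq:step}) give
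\begin{equation}
|V-\rho|\leq C,\qquad|\mathrm{d}V|\leq\frac{C}{|x|},\qquad\mathrm{d}V(v)=\frac{\rho\circ\psi_\delta-\rho}{\delta}\leq-\frac2\delta.\label{eq:V}
\end{equation}
For integers $j>\rho_0+1$ put $V_j=V\circ T^j-j$ and $v_j(x)=e^{-j}v(e^jx)$. On $\{\rho\geq-1\}$, the pair $(V_j,v_j)$ satisfies (\ref{eq:V}) and the bounds $|v_j|\leq C|x|$, $|Dv_j|\leq C$, with constants independent of $j$.

Let $A$ be large, and let $\Omega=\Sigma\cap\{0\leq\rho\leq A\}$. By the Arzel\`a--Ascoli theorem, a subsequence of $v_j$ converges uniformly on $\Omega$. So we can pick $i<j$ with $k=j-i>A$ and with $v_i$ so close to $v_j$ that $\mathrm{d}V_j(v_i)\leq-1/\delta$ on $\Omega$. Choose a smooth $\gamma:\R\to[0,1]$ that is $0$ near $(-\infty,0]$ and $1$ on $[A,\infty)$, with $|\gamma'|\leq2/A$. On $\{0\leq\rho\leq k\}$ set
\[
U=(1-\gamma(\rho))V_j+\gamma(\rho)V_i.
\]
Both $|V_i-V_j|$ and $|\mathrm{d}\rho(v_i)|$ are bounded independently of $A$, $i$ and $j$. Hence
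\[
\mathrm{d}U(v_i)\leq-\frac1\delta+\frac CA<0
\]
if $A$ was chosen large enough.

Near $\rho=0$ we have $U=V_j$, near $\rho=k$ we have $U=V_i$, and $V_i\circ T^k=V_j+k$. So $U$ extends to a $\mathcal{C}^1$ function on $\Sigma$ without critical points such that $U\circ T^k=U+k$. Finally, replace $U-\rho$ by a smooth $\mathcal{C}^1$-close function on the closed manifold $\Sigma/T^k$.

\textbf{Item 3:} Let $v$ be as in Lemma \ref{lem:shadow}, and let $C_1$ bound $|\mathrm{d}\rho(v)|$ on $\{\rho\geq0\}$. Take a large integer $j$. Multiply $v$ by a cutoff function of $\rho$ that equals $1$ on $[j-2-2C_1\delta,\,j+C_1\delta]$ and is supported in a bounded open interval $J\subset(\rho_0,\infty)$. The new flow over $[0,\delta]$ maps $\{\rho\leq j\}$ into $\{\rho\leq j-2\}$. Indeed, (\ref{eq:step}) applies to the points with $j-2-C_1\delta\leq\rho\leq j$, and lower points cannot rise above $j-2$. After smooth approximation we obtain a smooth isotopy, supported in $\{\rho\in J\}$, that moves $\{\rho\leq j\}$ into $\{\rho\leq j-1\}$.

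Let $k$ be an integer larger than the length of $J$. Perform this isotopy simultaneously in all $T^k$-translates of $\{\rho\in J\}$, and call the result $\Psi$. The concatenation of $T^{-i}\Psi T^i$ for $i=0,\dots,k-1$ commutes with $T^k$ and moves $\{\rho\leq j\}$ into $\{\rho\leq j-k\}$. Lemma \ref{lem:isotopy} applies.

\textbf{Item 4:} Suppose that $\Sigma$ is $k$-drifting or $k$-fibered. Define
\[
b(r)=\tfrac12\Big(0,\dots,0,\cos\frac{2\pi\log r}{k},\sin\frac{2\pi\log r}{k}\Big),\qquad\Phi(r\theta)=r\,\frac{\theta+b(r)}{|\theta+b(r)|}\quad(r>0,\ \theta\in S^{n-1}).
\]
Since $|b|<1$, the map $\Phi$ is a diffeomorphism of $\R^n\setminus\{0\}$. It preserves $|x|$ and commutes with $T^k$. So $\Sigma'=\Phi(\Sigma)$ is $k$-drifting, with a time-invariant field in the fibered case. For $r\theta\in\Sigma$, the direction of $\Phi(r\theta)$ is $2(\theta+b(r))/\sqrt5$, which determines $\theta$ and $\log r\bmod k$. Thus radial projection embeds $\Sigma'/T^k$, and Lemma \ref{lem:extend} gives a field $f'$.

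Now multiply $b$ by a cutoff that vanishes near $r=0$ and equals $1$ for $r\geq1$. Then $\Phi$ becomes a diffeomorphism of $\R^n$ that still preserves $|x|$. The origin is UGES for $(\Phi^{-1})_*f'$, and this field is globally Lipschitz by Lemma \ref{lem:lip}.
\end{proof}

\subsection{The example}

It remains to find a $\Sigma$ that is $1$-drifting but not $k$-fibered for any $k$. We use the double of an $h$-cobordism, a standard instance of the obstruction of \cite{farrell,siebenmann}. We include the proofs because the dimension bound requires a small embedding dimension.

\begin{lemma}\label{lem:W}
There is a compact smooth domain $W\subset\R^5$ that is an $h$-cobordism $(W;F,F')$ with fundamental group $\pi=\Z/5$ and $\nu(W,F)=\nu(W,F')\neq0$.
\end{lemma}

\begin{proof}
Start with a standard $S^1\times D^4\subset\R^5$. Its exterior is simply connected, so by general position a simple loop of degree $5$ on its boundary bounds an embedded disc in the exterior. Adding a tubular neighborhood of this disc gives a handlebody $B_0\subset\R^5$ with $\pi_1B_0=\pi$. Let $B\subset\R^5$ be obtained from $B_0$ by adding an exterior collar and a trivially attached $2$-handle. We use repeatedly that a $5$-dimensional handlebody with handles of index at most $2$ is built on its boundary with handles of index at least $3$. In particular its boundary is connected and has the same fundamental group.

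By the Hurewicz theorem and excision in the universal cover,
\[
\pi_2(B\setminus\inte B_0,\partial B_0)\cong\pi_2(B,B_0)\cong\Z[\pi],
\]
with the core of the new handle as generator. Represent the unit $a$ of (\ref{eq:unit}) by a disc in $B\setminus\inte B_0$ with boundary on $\partial B_0$. As the ambient dimension is $5$, the disc can be taken to be neatly embedded. Let $B'\subset\inte B$ be the union of $B_0$ with a tubular neighborhood of this disc, with corners rounded.

The attaching circle is null-homotopic in $B_0$, so $\pi_1B'=\pi$. On the handle chain complexes of the universal covers relative to $B_0$, the inclusion $B'\subset B$ is multiplication by $a$ on $\Z[\pi]$ in degree $2$. It is therefore a homotopy equivalence with torsion $\pm[a]$.

Put $W=B\setminus\inte B'$, $F=\partial B'$ and $F'=\partial B$. The manifold $B$ arises from $W$ by attaching handles of index at least $3$. Hence the inclusions of $F$, $F'$ and $W$ in $B$ all induce isomorphisms on $\pi_1$. In the universal cover, excision gives $H_*(\widetilde W,\widetilde F)=0$, and Poincar\'e--Lefschetz duality then gives $H_*(\widetilde W,\widetilde F')=0$. So $W$ is an $h$-cobordism, and $\nu(W,F)=\nu(B,B')\neq0$. Since $\dim W=5$, Theorem \ref{thm:duality} yields $\nu(W,F')=\nu(W,F)$.
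\end{proof}

Write $W=\{G\geq0\}$ for a smooth function $G$ on $\R^5$ with regular value $0$. Then
\[
Y=\{(x,y)\in\R^5\times\R:\ y^2=G(x)\}\subset\R^6
\]
is the double of $W$. For $n\geq7$ we regard $Y$ as a submanifold of $S^{n-1}$ through $\R^6\subset S^6\subset S^{n-1}$. Note that $\dim Y=5\leq n-2$. Choose a smooth $\omega:Y\to\R/\Z$ that maps one copy of $W$ to $[0,\frac12]$ and the other to $[\frac12,1]$, with regular levels $\omega^{-1}(0)=F$ and $\omega^{-1}(\frac12)=F'$. The resulting $\Sigma$ is a doubly infinite chain of copies of $W$, glued alternately along $F'$ and $F$.

\begin{lemma}\label{lem:double}
This $\Sigma$ is $1$-drifting, and it is not $k$-fibered for any $k\geq1$.
\end{lemma}

\begin{proof}
Consider the first copy of $W$ in $Y$. By Theorem \ref{thm:stallings}, a thin exterior collar of $F'$ is diffeomorphic to $W'\cup_FW$. It therefore contains a copy of $W'$ attached to $W$ along $F'$, and $W\cup_{F'}W'\cong F\times[0,1]$. So, inside $W$ and its thin exterior collars, there is an open set diffeomorphic to $F\times\R$ in which $F=F\times\{0\}$ and $W\subset F\times[0,1]$.

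A compactly supported flow along the $\R$-factor moves $F\times(-\infty,1]$ into $F\times(-\infty,0]$. Its lift to $\Sigma$ commutes with $T$ and moves $\{\rho\leq\frac12\}$ into $\{\rho\leq0\}$. The same argument for the second copy, which is the $h$-cobordism $(W;F',F)$, gives an isotopy that moves $\{\rho\leq1\}$ into $\{\rho\leq\frac12\}$. Concatenating the two and applying Lemma \ref{lem:isotopy}, we see that $\Sigma$ is $1$-drifting.

Now suppose that $U:\Sigma\to\R$ is smooth, has no critical points and satisfies $U\circ T^k=U+k$. Since $U-\rho$ is bounded, $U$ is proper, and so it is the projection of a product. The folding map $\Sigma\to W$ is a $T$-invariant homotopy equivalence. We use it to identify all fundamental groups below with $\pi$, so that $T$ preserves $\nu$.

Put $F_j=\{\rho=j\}$ for $j\in\Z$. Choose $s$ with $\{\rho\leq0\}\subset\{U<s\}$, and define the compact manifolds
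\[
Q=\{\rho\geq0,\ U\leq s\},\qquad Q'=\{\rho\geq0,\ U\leq s+k\}.
\]
Both $\{\rho\leq0\}$ and $\{U\geq s\}$ deformation retract onto their boundaries, so $\Sigma$ deformation retracts onto $Q$. It also deformation retracts onto $F_0$. Hence $F_0\subset Q$ is a homotopy equivalence.

We compute $\nu(Q',F_0)$ in two ways. First, $Q'$ is $Q$ with a collar added, so $\nu(Q',F_0)=\nu(Q,F_0)$. Second, $Q'=\{0\leq\rho\leq k\}\cup T^kQ$, so
\[
\nu(Q',F_0)=k\big(\nu(W,F)+\nu(W,F')\big)+\nu(T^kQ,F_k)=2k\,\nu(W,F)+\nu(Q,F_0).
\]
Thus $\nu(W,F)=0$, contrary to Lemma \ref{lem:W}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\geq7$, $\alpha\in[0,1)$ and $\varepsilon\in(0,1]$. There is a smooth function $h:\R^n\to\R$ with
\[
|Dh|\leq\varepsilon,\qquad|D^2h|\leq\varepsilon(1+|x|)^{-\alpha},
\]
whose graph $\X$ has the following properties:
\begin{enumerate}
\item There is a smooth, globally Lipschitz field $f(t,x)$ on $\X$, of period $1$ in $t$, for which $0$ is a UGES equilibrium.
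\item No time-invariant, globally Lipschitz $\mathcal{C}^1$ field on $\X$ has a UGES equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\X=\X_\Sigma$ with $\Sigma$ as in Lemma \ref{lem:double}. The bounds on $h$ are (\ref{eq:hbounds}). Items 1 and 2 follow from that lemma and Items 1 and 2 of Theorem \ref{thm:crit}.
\end{proof}

\begin{remark}
The range of $\alpha$ is sharp. If $Dh$ is bounded and $|D^2h|\leq C/(1+|x|)$, then (\ref{eq:conn}) shows that $\dot x=-x$ is admissible on the graph of $h$. By the Gauss equation, the sectional curvature in Theorem \ref{thm:main} is $O(|x|^{-2\alpha})$, so it can be made to decay at any power below the second.
\end{remark}

\begin{remark}
The family $\X_\Sigma$ also shows the other two possible behaviors. Let $Y$ be a circle and $n\geq3$. If $\omega$ is a diffeomorphism, then $\Sigma$ is $1$-fibered, and a time-invariant admissible system exists. If $\omega$ is constant, then the components of $\Sigma$ are compact and (\ref{eq:drift}) cannot hold, so there is no admissible system at all.
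\end{remark}

\section{Discussions and applications\label{sec:disc}}

Theorem \ref{thm:main} needs the Lipschitz bound and the exponential rate together. If either is given up, a time-invariant system exists.

\begin{theorem}\label{thm:pos}
Let $x_*$ be a UGAS equilibrium of a time-varying $\mathcal{C}^1$ system on a complete Riemannian manifold $\X$ of dimension $n\geq1$.
\begin{enumerate}
\item $x_*$ is UGAS for some smooth, time-invariant, globally Lipschitz system.
\item If $x_*$ is UGES for the given system, then it is UGES for some smooth time-invariant system, which need not be globally Lipschitz.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B(r)$ be the closed ball of radius $r$ about $x_*$. Choose $r_0$ smaller than the injectivity radius at $x_*$, and put $\Delta_0=B(r_0)$ and $r_{j+1}=2r_j+\beta(r_j,0)$. In finite time the given flow carries $B(r_j)$ into $\inte\Delta_0$ without leaving $B(\beta(r_j,0))$. Cut off the field outside the latter ball and approximate it by a smooth field. This gives a smooth diffeomorphism $\Psi_j$, supported in $B(r_{j+1})$, with $\Psi_j(B(r_j))\subset\inte\Delta_0$. The smooth discs $\Delta_{j+1}=\Psi_j^{-1}(\Delta_0)$ satisfy
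\[
\Delta_j\subset B(r_j)\subset\inte\Delta_{j+1},\qquad j\geq0.
\]
By the disc theorem \cite{palais}, a smooth $n$-disc in the interior of another is ambient isotopic to a concentric one. So $\Delta_{j+1}\setminus\inte\Delta_j\cong S^{n-1}\times[0,1]$. Joining these products along collars, we get a proper smooth function $U:\X\to[0,\infty)$ whose only critical point is $x_*$, with $U=d(\cdot,x_*)^2/r_0^2$ on $\Delta_0$ and $\{U\leq j+1\}=\Delta_j$. We take $f=-\mu\grad U$ for a suitable smooth $\mu>0$.

\textbf{Item 1:} Let $(\gamma_i)$ be a locally finite smooth partition of unity with compact supports. Choose $\epsilon_i>0$ with $|\nabla(\epsilon_i\gamma_i\grad U)|\leq2^{-i}$, and set $\mu=\sum_i\epsilon_i\gamma_i$. Then $f$ is globally Lipschitz. It has the proper strict Lyapunov function $U$, so $x_*$ is UGAS.

\textbf{Item 2:} Here $r_j=r_0\Lambda^j$ with $\Lambda=K+2$. Choose $\mu$ so large that $\mathrm{d}U(f)\leq-1$ outside $\Delta_0$ and $\mathrm{d}U(f)\leq-2(\log\Lambda)U$ on $\Delta_0$. In $\Delta_0$ the distance to $x_*$ then decays at least like $\Lambda^{-t}$. If $x\in\Delta_{j+1}\setminus\Delta_j$, then $d(x,x_*)\geq r_0\Lambda^{j-1}$, and $\phi(t;0,x)\in\Delta_{\lceil j+1-t\rceil}$ for $t\leq j+1$. Combining these facts gives $d(\phi(t;0,x),x_*)\leq\Lambda^{3-t}d(x,x_*)$ for all $t\geq0$.
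\end{proof}

As an application we return to the converse problem. Every admissible system has the time-dependent Lyapunov function of \cite[Theorem 4]{wu}. On our manifold this dependence cannot be removed for any admissible system.

\begin{corollary}
Let $\X$ be as in Theorem \ref{thm:main}, and let $f$ be an admissible system on $\X$ with equilibrium $x_*$. There is no function $V:\X\to\R$, locally Lipschitz off $x_*$, such that for some $c_1,c_2,c_3,p>0$,
\[
c_1d(x,x_*)^p\leq V(x)\leq c_2d(x,x_*)^p,\qquad\mathcal{L}_fV(t,x)\leq-c_3V(x),\qquad\forall t\geq0,\ \forall x\neq x_*.
\]
Here $\mathcal{L}_fV$ is the upper right Dini derivative along solutions.
\end{corollary}

\begin{proof}
The Dini derivative of a locally Lipschitz function along a $\mathcal{C}^1$ curve depends only on the velocity of the curve. So $V$ would satisfy the same inequalities for the frozen field $f(0,\cdot)$. That field would be time-invariant and admissible, contrary to Theorem \ref{thm:main}.
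\end{proof}

\section{Concluding remarks}

The conclusion of \cite{wu} suggests that, global topology aside, Lyapunov stability on Riemannian manifolds behaves as in Euclidean space. Theorem \ref{thm:main} marks a limit of this analogy. On $\R^n$ with $n\geq7$, an arbitrarily $\mathcal{C}^1$-small change of the metric can remove all time-invariant admissible systems while leaving periodic ones.

We do not know whether this can happen for $2\leq n\leq6$. The number $7$ arises as $5+2$: our $h$-cobordism has dimension five, and the wall needs two normal directions in order to be curved.

\end{document}
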